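# Sharp Bounds on the Price of Information for Linear-Quadratic Games with Concave Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the price of information (PoI), the ratio between a monopolist's optimal revenue and the revenue of network agnostic prices, in network games with a concave interaction function. Cai, Zhang and Wai proved a lower bound on the PoI under diagonal dominance and bounded curvature. We strengthen their theorem in two directions, assuming only concavity and that the normalized, symmetrized network has spectral radius $\theta<1$. First, we prove a lower bound that involves no curvature constant, exceeds theirs whenever theirs is positive, and is attained. Second, we find the exact worst-case PoI for every $\theta$ and every level of link asymmetry. It equals $2/(1+\sqrt{1-\theta^2})$ on undirected networks and $1/(1-\theta^2)$ on directed networks. In particular, ignoring an undirected network always costs less than half of the revenue.

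## I. Introduction

How much a consumer buys often depends on how much her peers buy. Linear-quadratic network games are a standard model of this dependence [1], and they allow one to ask what a seller gains from knowing the network. For linear interaction, Candogan, Bimpikis and Ozdaglar [2] computed the optimal and the network agnostic revenues and gave eigenvalue bounds on their ratio. The two revenues coincide when the network is undirected; see also [3].

Cai, Zhang and Wai [4] showed that this coincidence disappears when peer influence passes through a strictly concave function. Their main theorem bounds the revenue ratio, which they call the *price of information (PoI)*, from below. That bound decays quadratically in the largest curvature of the interaction function, so it is weakest when influence saturates abruptly. It also leaves open how large the PoI can be.

Several other works are related. Bracale and Michailidis [5] keep the interaction linear, let each agent's own utility be nonlinear, and likewise find that optimal prices depend on the network. The value of discrimination under linear interaction is studied in [6], [7]. For a single market with concave inverse demand, Cohen, Perakis and Pindyck [8] showed that pricing as if demand were linear loses at most a factor of two. Chen, Jiang and Jasin [9] prove tight revenue bounds for asymmetric demand systems against a different benchmark, decentralized pricing.

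We prove the following for the model of [4], under weaker hypotheses.

- We give an explicit lower bound on the PoI that needs no smoothness. It exceeds the bound of [4] by a factor that is always greater than one and grows quadratically with the curvature constant. It is attained on every network in which each agent is influenced by someone.
- We determine the supremum of the PoI in closed form, given the strength and the asymmetry of the network. Two agents suffice to approach it.
- We show that $PoI<2$ on all undirected networks and that the constant $2$ is optimal. This is a network counterpart of the guarantee in [8].

To our knowledge, no upper bound on the PoI was previously available for general networks with concave interaction.

## II. Network Game & Price of Information

There are $n$ agents. The matrix $G\in\mathbb R_+^{n\times n}$ has zero diagonal, and $G_{ij}$ is the influence of agent $j$ on agent $i$. Facing a price $p_i\in\mathbb R$, agent $i$ chooses $x_i\ge0$ to maximize
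$$u_i=\Big(a_i-p_i+\sum_jG_{ij}f(x_j)\Big)x_i-b_ix_i^2,\qquad a_i,b_i>0 .$$
The monopolist chooses $p$ to maximize $p^\top x$, where $x$ is the Nash equilibrium (NE) at $p$. Let $p^\star$ be optimal, with NE $x^\star$. A monopolist who ignores the network charges $p_0=a/2$, and we denote the resulting NE by $x_0$. Then
$$PoI:=\frac{(p^\star)^\top x^\star}{p_0^\top x_0}.$$

We write $B=2\,\mathrm{Diag}(b)$ and $\mathrm{sym}(A)=(A+A^\top)/2$. Scalar functions, absolute values and inequalities act entrywise on vectors and matrices, and $t_+=\max\{t,0\}$.

## III. Main Results

We first check that the pricing problem is well posed. We then bound the PoI from below and from above.

### A. Nash Equilibrium

**Assumption 1.** The function $f$ is concave and non-decreasing on $\mathbb R_+$, with $0\le f(t)\le t$.

**Assumption 2.** $G\ne0$, and $\theta:=\lambda_{\max}\big(B^{-1/2}\,\mathrm{sym}(G)\,B^{-1/2}\big)<1$.

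Assumption 1 is the normalization of [4] without differentiability. It implies that $f$ is $1$-Lipschitz, and we write $f'$ for the left derivative. Assumption 2 follows from the diagonal dominance required in [4]; see Appendix E. It cannot be relaxed, because the revenue is unbounded for $f(t)=t$ and $\theta\ge1$.

As in [4], we express the revenue through the actions:
$$J(x):=x^\top\big(a+Gf(x)-Bx\big).$$

**Lemma 1.** *Under Assumptions 1 and 2, every price vector has a unique NE $x$, and its revenue is $J(x)$. An optimal price vector exists, and $x^\star$ maximizes $J$ over $\mathbb R^n_+$. Moreover, $x^\star,x_0\ge\ell:=\frac12B^{-1}a$.*

The proof is in Appendix A. In particular $PoI=J(x^\star)/J(x_0)$.

### B. Lower Bound

Let $h(t)=f(t)-tf'(t)\ge0$ and $e=Gh(\ell)$, and put
$$N=a^\top B^{-1}e,\qquad P=a^\top(B-G)^{-1}a,\qquad Q=a^\top(B-\mathrm{sym}(G))^{-1}a .$$
When $f(t)=t$, the agnostic and optimal revenues are $P/4$ and $Q/4$ [2].

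We recall the result to be improved. Suppose that $f$ is also twice differentiable and strictly concave, with $f''\ge-M$. Suppose that $B-\mathrm{sym}(G)-\rho I$ and $B-G-\rho'I$ are diagonally dominant, with nonnegative diagonals, for some $\rho,\rho'>0$. Then [4, Theorem 1] states that
$$PoI-1\ \ge\ L_0:=\frac{4\rho}{\nu^2}\,\frac{N^2}{P\,\|(B-G)^{-1}a\|^2},\tag{1}$$
where $\nu=\|4b+(G+G^\top)\mathbf 1+MG^\top\bar x\|_\infty$ and $\bar x=\frac12\max\{(B-G)^{-1}a,\ (B-\mathrm{sym}(G))^{-1}a\}$.

Our bound uses only the tangents of $f$ at the points $\ell_i$. With $D=\mathrm{Diag}(f'(\ell))$, define
$$\begin{aligned}N_f&=(a+e)^\top B^{-1}e,\\ P_f&=a^\top(B-GD)^{-1}(a+2e),\\ Q_f&=a^\top(B-\mathrm{sym}(GD))^{-1}a .\end{aligned}$$

**Theorem 1.** *Under Assumptions 1 and 2,*
$$PoI-1\ \ge\ \frac{\big(\sqrt{Q_f+4N_f}-\sqrt{Q_f}\big)^2}{4P_f}\ \ge\ \frac{N^2}{PQ}.\tag{2}$$
*In particular, $PoI>1$ whenever $e\neq0$, which holds for every strictly concave $f$.*

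The proof in [4] computes the radial derivative of $J$ at $x_0$, and needs $M$ to turn that derivative into a revenue gain. We take the radial derivative at $x^\star$ instead. This gives an exact identity for the revenue gap in which curvature plays no role; see Appendix B.

**Proposition 1.**

1. *Under the hypotheses of (1),*
$$\frac{N^2}{PQ}\ \ge\ \frac{(1-\theta^2)\,\nu^2}{8\rho\max_ib_i}\,L_0\ \ge\ (1+\theta)^2L_0 .$$
2. *For all $G,b$ satisfying Assumption 2 with $G\mathbf 1>0$, there are $a,f$ for which $PoI>1$ and the first inequality in (2) is an equality.*
3. *The bound $N^2/(PQ)$ cannot be multiplied by any universal constant greater than one.*

See Appendix E. Since $\nu$ grows linearly in $M$, the improvement in part 1 is of order $M^2$.

For a uniform game with $a=\bar a\mathbf 1$, $b=\bar b\mathbf 1$ and $G\mathbf 1=G^\top\mathbf 1=\bar g\mathbf 1$, we get
$$\frac{N^2}{PQ}=\Big(\frac{\bar g}{\bar a}\Big(1-\frac{\bar g}{2\bar b}\Big)h\Big(\frac{\bar a}{4\bar b}\Big)\Big)^2 .$$
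This is the expression that [4, Theorem 2] obtains for uniform games by a one-dimensional argument. As a bound on the PoI, it therefore extends to all networks.

### C. Upper Bound

We say that $G$ has *asymmetry at most* $\kappa\in[0,1]$ if
$$|G_{ij}-G_{ji}|\le\kappa\,(G_{ij}+G_{ji})\quad\text{for all } i,j.$$
Undirected networks correspond to $\kappa=0$, and $\kappa=1$ imposes no restriction. With $k=\kappa\theta$, define
$$\Gamma(\theta,\kappa):=\begin{cases}\dfrac{2}{1+\sqrt{(1-\theta^2)(1-k^2)}-\theta k},&\theta^2+k^2\le1,\\[3mm]1+\dfrac{k^2}{1-\theta^2},&\theta^2+k^2\ge1.\end{cases}$$

**Theorem 2.** *Under Assumptions 1 and 2, if $G$ has asymmetry at most $\kappa$, then*
$$PoI\le\Gamma(\theta,\kappa).$$
*For every $\theta\in(0,1)$ and $\kappa\in[0,1]$, the supremum of the PoI over such games equals $\Gamma(\theta,\kappa)$. This remains true if $n=2$ and $f$ is required to be smooth and strictly concave.*

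The two branches meet at the value $2$. On the first branch, our extremal games use a saturating interaction function. On the second, linear interaction is already the worst case.

**Corollary 1.** *Under Assumptions 1 and 2, $PoI\le1/(1-\theta^2)$. If $G=G^\top$, then*
$$PoI\le\frac{2}{1+\sqrt{1-\theta^2}}<2 .\tag{3}$$
*For every undirected $G$ without isolated agents and every $\theta\in(0,1)$, the first inequality in (3) is an equality for some $a,b,f$.*

Theorem 2 follows from a finer test that treats each pair of agents separately. For $C>1$ and $\alpha\ge\beta\ge0$, let
$$\omega_C(\alpha,\beta)=\omega_C(\beta,\alpha):=\begin{cases}\frac12\sqrt{\frac{C}{C-1}\alpha^2+C\beta^2},&C\le2,\\[2mm]\frac12\sqrt{(\alpha+\beta)^2+\frac{(\alpha-\beta)^2}{C-1}},&C\ge2.\end{cases}$$
Let $W_C$ be the symmetric matrix with entries $\omega_C(G_{ij},G_{ji})$.

**Proposition 2.** *Under Assumptions 1 and 2, if $B-W_C$ is positive semidefinite, then $PoI\le C$.*

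The proof eliminates $a$ through the equilibrium condition, and then reduces the claim to one inequality per pair of agents; see Appendices C and D. Comparing an equilibrium with an optimum link by link is familiar from the price of anarchy in routing, where the worst case also occurs on the smallest networks [10].

## IV. Numerical Illustration

We evaluate the bounds on two networks from the experiments of [4]. No proof depends on these values.

**Ring graph.** Take the directed ring with link weight $1/2$, $a_i=2$ and $b_i=1$. By symmetry, all quantities reduce to scalar computations. We use the best constants $\rho$ and $M$ in (1).

| $f(t)$ | Bound (1) | First bound in (2) | True $PoI-1$ |
|---|---|---|---|
| $\ln(1+t)$ | $5.8\times10^{-5}$ | $2.2\times10^{-4}$ | $5.7\times10^{-4}$ |
| $0.1\ln(1+10t)$ | $4.2\times10^{-5}$ | $5.0\times10^{-4}$ | $6.1\times10^{-4}$ |

**Star graph.** Take ten agents with $a_i=b_i=1$, and give each spoke the weights $w$ and $1-w$ in its two directions. Diagonal dominance fails at the center, but $\theta=3/4$, so our results apply. For every admissible $f$, they give $PoI\le8/(4+\sqrt7)\approx1.204$ at $w=1/2$, and $PoI\le16/7$ for all $w$. The latter is the value plotted in [4, Fig. 1] for linear interaction at $w\in\{0,1\}$.

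## V. Conclusions

We have bounded the value of network information under concave interaction from both sides. The guaranteed gain depends only on the tangents of $f$ at the consumption levels of the market without a network. The largest possible gain is $\Gamma(\theta,\kappa)$, which stays bounded as $\theta\to1$ exactly when $\kappa=0$. Like (1), the lower bound (2) vanishes for linear $f$. We leave open a sharp lower bound that also captures the gain due to asymmetry.

## Appendix

### A. Proof of Lemma 1

Let $0\le E\le G$ or $0\le E\le\mathrm{sym}(G)$. For all $z\in\mathbb R^n$,
$$z^\top Ez\le|z|^\top G|z|\le\theta z^\top Bz .$$
Taking $z$ to be a Perron eigenvector of $B^{-1}E$ shows that this matrix has spectral radius at most $\theta$. With the Neumann series, we conclude that
$$B-\mathrm{sym}(E)\text{ is positive definite},\qquad(B-E)^{-1}\ge B^{-1}\ge0.\tag{4}$$

The best response map $T(x)=\big(B^{-1}(a-p+Gf(x))\big)_+$ satisfies $|T(x)-T(x')|\le B^{-1}G|x-x'|$. Some iterate of $T$ is therefore a contraction, and the NE exists and is unique.

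At an NE, each $i$ has $x_i=0$ or $p_i=(a+Gf(x)-Bx)_i$, so the revenue is $J(x)$. Conversely, every $x\ge0$ is the NE at $p=a+Gf(x)-Bx$. The maximum of $J$ is attained because $J$ is continuous and $J(x)\le a^\top x-(1-\theta)x^\top Bx$.

At the price $a/2$ we have
$$Bx_0=a/2+Gf(x_0),\qquad J(x_0)=a^\top x_0/2,\tag{5}$$
so $x_0\ge\ell$. Finally, since $G_{jj}=0$, the dependence of $J(x)$ on $t=x_j$ is given, up to a constant, by
$$\big(a_j+(Gf(x))_j\big)t-2b_jt^2+(G^\top x)_jf(t).\tag{6}$$
This function is strictly increasing on $[0,\ell_j]$, so $x^\star\ge\ell$. ∎

### B. Proof of Theorem 1

Write $x=x^\star$, $y=x_0$, $\delta=y-x$ and $\Delta=J(x)-J(y)\ge 0$.

*Optimality conditions.* The concave function (6) is maximized at $x_j>0$. Hence there are supergradients $\sigma_j$ of $f$ at $x_j$ such that, with $\Sigma=\mathrm{Diag}(\sigma)$,
$$a+Gf(x)-2Bx+\Sigma G^\top x=0.\tag{7}$$
Since $x\ge\ell$, concavity gives $0\le\Sigma\le D\le I$ and
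$$f(x)-\Sigma x\ \ge\ f(\ell)-\Sigma\ell\ \ge\ h(\ell).$$
In particular $Gf(x)\ge e$, so (7) yields $x\ge\frac12B^{-1}(a+e)$.

Multiplying (7) by $x^\top$ gives $2J(x)=a^\top x+x^\top G(f(x)-\Sigma x)$. Subtracting $2J(y)=a^\top y$, we obtain
$$2\Delta+a^\top\delta=x^\top G\big(f(x)-\Sigma x\big)\ \ge\ x^\top e\ \ge\ N_f/2.\tag{8}$$

*Bounding $a^\top\delta$.* Direct expansion gives
$$-\Delta=(a+Gf(x)-2Bx)^\top\delta-\delta^\top B\delta+y^\top G\big(f(y)-f(x)\big).$$
By (7), the first term equals $-x^\top G\Sigma\delta$. By concavity, the last term is at most $y^\top G\Sigma\delta$. Therefore
$$\Delta\ \ge\ \delta^\top(B-G\Sigma)\delta\ \ge\ |\delta|^\top\big(B-\mathrm{sym}(GD)\big)|\delta| .$$
By (4) and the Cauchy–Schwarz inequality, $a^\top\delta\le a^\top|\delta|\le\sqrt{Q_f\Delta}$. Thus (8) implies $4\Delta+2\sqrt{Q_f\Delta}\ge N_f$, that is,
$$4\Delta\ \ge\ \tfrac14\big(\sqrt{Q_f+4N_f}-\sqrt{Q_f}\big)^2.\tag{9}$$

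*The first inequality.* Concavity gives $f(y)\le h(\ell)+Dy$, so (5) implies $2(B-GD)y\le a+2e$. By (4), $4J(y)=2a^\top y\le P_f$. Dividing (9) by $4J(y)$ proves the first inequality in (2).

*The second inequality.* Since $f(\ell)\le\ell$, we have $G(I-D)\ell\ge e$. The vector $v=(B-G)^{-1}a$ satisfies $v\ge2\ell$ by (4). Hence
$$(B-GD)v=a+G(I-D)v\ge a+2e,$$
and (4) gives $P_f\le P$.

Similarly, $z=(B-\mathrm{sym}(GD))^{-1}a\ge2\ell$. Since $Q=\max_w\{2a^\top w-w^\top(B-G)w\}$, the choice $w=z$ gives
$$Q\ \ge\ Q_f+z^\top G(I-D)z\ \ge\ Q_f+4\ell^\top e\ =\ Q_f+2N .$$
Using $N_f\ge N$, we conclude that
$$\big(\sqrt{Q_f+4N_f}-\sqrt{Q_f}\big)^2\ge\frac{16N^2}{\big(\sqrt{Q_f+4N}+\sqrt{Q_f}\big)^2}\ge\frac{4N^2}{Q_f+2N}\ge\frac{4N^2}{Q}.$$
This proves (2). If $f$ is strictly concave, then $h(\ell)>0$, and $e\ne0$ because $G\neq0$. ∎

### C. Proof of Proposition 2

Let $r=\sqrt{C-1}$. For $s,t\in[-1,1]$, define
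$$F(s,t)=C-(1+s)\min\{C,1-t\}=\begin{cases}r^2+st+t-s,&t\ge-r^2,\\-Cs,&t<-r^2.\end{cases}$$

**Lemma 2.** *For $\alpha,\beta\ge0$ and $s,t\in[-1,1]$,*
$$\alpha F(s,t)_++\beta F(t,s)_+\le2\,\omega_C(\alpha,\beta)\,R,\qquad R:=\sqrt{(r^2+s^2)(r^2+t^2)}.$$

*Proof.* By symmetry, assume $s\le t$. The function $F$ is non-increasing in its first argument and non-decreasing in its second, so $X:=F(s,t)\ge Y:=F(t,s)$. Placing the larger weight on $X_+$ can only increase the left side, so we may also assume $\alpha\ge\beta$.

The left side now equals $\max\{0,\alpha X,\alpha X+\beta Y\}$. On both branches, $\omega_C(\alpha,\beta)$ is non-decreasing in $\beta\in[0,\alpha]$. It therefore suffices to prove
$$\alpha X+\beta Y\le2\,\omega_C(\alpha,\beta)R\quad\text{for all }\alpha\ge\beta\ge0.\tag{10}$$

*Case 1: $s\ge-r^2$.* Here $\alpha X+\beta Y=(\alpha+\beta)(r^2+st)+(\alpha-\beta)(t-s)$. Since $(r^2+st)^2+r^2(t-s)^2=R^2$, the Cauchy–Schwarz inequality gives
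$$\alpha X+\beta Y\le R\sqrt{(\alpha+\beta)^2+(\alpha-\beta)^2/r^2}.$$
This is (10) if $C\ge2$. If $C<2$, then (10) follows from
$$4\omega_C^2-(\alpha+\beta)^2-(\alpha-\beta)^2/r^2=(r^{-2}-1)\,\beta\,(2\alpha-C\beta)\ge0 .$$

In the remaining cases $s<-r^2$, which forces $C<2$. We will write $\alpha X+\beta Y=u+vt$. Since $(u+vt)^2\le(u^2/r^2+v^2)(r^2+t^2)$, it is enough to show that
$$Z:=\big(C\alpha^2/r^2+C\beta^2\big)(r^2+s^2)-u^2/r^2-v^2\ge0 .$$

*Case 2: $s<-r^2\le t$.* Here $u=\alpha(r^2-s)$ and $v=\alpha(1+s)-C\beta$. The identity $(r^2-s)^2+r^2(1+s)^2=C(r^2+s^2)$ gives
$$Z=C\beta(1+s)\big(2\alpha-\beta(1-s)\big)\ge0 .$$

*Case 3: $t<-r^2$.* Here $u=-C\alpha s$ and $v=-C\beta$, so
$$Z=C(\alpha^2-\beta^2)(1-s^2)\ge0 .$$
This proves the lemma. ∎

We now prove the proposition. Write $x=x^\star>0$ and $y=x_0$. Put $q=(2x-Cy)_+$ and $s_i=q_i/x_i-1\in[-1,1]$. Considering $q_i>0$ and $q_i=0$ separately shows that
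$$Cy_i\ge(1-s_i)x_i,\qquad Cq_iy_i=(1-s_i^2)x_i^2.\tag{11}$$
Assumption 1 gives $f(y_j)\ge\min\{1,y_j/x_j\}f(x_j)$, and hence
$$Cf(y_j)\ge\min\{C,1-s_j\}f(x_j).\tag{12}$$

By (5) and $a>0$,
$$\begin{aligned}J(x)-CJ(y)&=\tfrac12a^\top(2x-Cy)+x^\top Gf(x)-x^\top Bx\\&\le q^\top\big(By-Gf(y)\big)+x^\top Gf(x)-x^\top Bx .\end{aligned}$$
Multiply by $C$, insert (11) and (12), and set $z_i=x_i\sqrt{r^2+s_i^2}$. This yields
$$\begin{aligned}C\big(J(x)-CJ(y)\big)&\le\sum_{i,j}G_{ij}\,x_if(x_j)F(s_i,s_j)-z^\top Bz\\&\le\sum_{i<j}x_ix_j\big(G_{ij}F(s_i,s_j)_++G_{ji}F(s_j,s_i)_+\big)-z^\top Bz\\&\le z^\top(W_C-B)z\ \le\ 0 .\end{aligned}$$
The second line uses $0\le f(x_j)\le x_j$, and the third uses Lemma 2. ∎

### D. Proofs of Theorem 2 and Corollary 1

Let $C=\Gamma(\theta,\kappa)$, $\alpha=\theta+k$ and $\beta=\theta-k$.

*Upper bound.* We first show that $\omega_C(\alpha,\beta)=1$. If $\theta^2+k^2\ge1$, then $C\ge2$ and $\omega_C^2=\theta^2+k^2/(C-1)=1$.

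If $\theta^2+k^2<1$, define $\varphi,\psi$ by $\varphi+\psi=\arcsin\theta$ and $\varphi-\psi=\arcsin k$. Then $0<\varphi<\pi/4$, and
$$C=\frac{2}{1+\cos2\varphi}=\frac1{\cos^2\varphi}<2,\qquad\alpha=2\sin\varphi\cos\psi,\qquad\beta=2\cos\varphi\sin\psi .\tag{13}$$
Hence $\omega_C^2=\alpha^2/(4\sin^2\varphi)+\beta^2/(4\cos^2\varphi)=1$.

The function $\omega_C$ is homogeneous of degree one. On both branches, $\omega_C(1+\tau,1-\tau)$ is non-decreasing in $\tau\in[0,1]$. Therefore
$$0\le W_C\le\omega_C(1+\kappa,1-\kappa)\,\mathrm{sym}(G)=\mathrm{sym}(G)/\theta .$$
It follows that $z^\top W_Cz\le|z|^\top G|z|/\theta\le z^\top Bz$ for all $z$. Proposition 2 gives $PoI\le C$.

*Sharpness when $\theta^2+k^2\ge1$.* Take $n=2$, $B=I$, $G_{12}=\alpha$, $G_{21}=\beta$ and $f(t)=t$. With $S=a_1^2+a_2^2+2\theta a_1a_2$, we have $P=S/(1-\alpha\beta)$ and $Q=S/(1-\theta^2)$. Thus
$$PoI=\frac QP=\frac{1-\theta^2+k^2}{1-\theta^2}=C .$$

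*Sharpness when $\theta^2+k^2<1$.* Let $c=\tan\varphi/\sqrt{1-\theta^2}$ and $\lambda=(1+\theta c)/c$. For $\varepsilon>0$, take
$$B=\mathrm{Diag}(1,\lambda^2),\quad G_{12}=\lambda\alpha,\quad G_{21}=\lambda\beta,\quad a=(\varepsilon,2\lambda),\quad f(t)=\min\{t,c\}.$$
This game has the prescribed $\theta$ and $\kappa$. By (5), $y=x_0$ satisfies $\lambda y_2\le1+\beta c$ and $y_1\le\varepsilon/2+\alpha(1+\beta c)$. Consequently,
$$J(x_0)\le1+\beta c+O(\varepsilon),\qquad J(c\mathbf 1)=\varepsilon c+(1+\theta c)^2-c^2 .$$
Expanding $\sin\psi=\sin((\varphi+\psi)-\varphi)$ gives $\theta-\sin\psi/\cos\varphi=\sqrt{1-\theta^2}\tan\varphi$. By (13),
$$(1+\theta c)^2-c^2-C(1+\beta c)=2c\Big(\theta-\frac{\sin\psi}{\cos\varphi}\Big)-2\tan^2\varphi=0 .$$
Together with the upper bound, this shows that $PoI\to C$ as $\varepsilon\to0$.

*Smooth, strictly concave $f$.* For integers $m\ge2$, let $f_m(t)=t\,(1+(t/c)^m)^{-1/m}$. This function is smooth, and its derivative $(1+(t/c)^m)^{-1-1/m}$ is positive and strictly decreasing. Moreover $f_m(t)\le\min\{t,c\}$, with pointwise convergence as $m\to\infty$.

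Replace $f$ by $f_m$ in both examples, choosing $c$ in the linear example larger than the entries of its optimal action vector. The upper bounds on $J(x_0)$, namely $P/4$ and $1+\beta c+O(\varepsilon)$, remain valid. The value of $J$ at the fixed test point (that optimal vector, or $c\mathbf 1$) converges. Hence the supremum is still $C$, which proves Theorem 2.

*Corollary 1.* The two bounds are $\Gamma(\theta,1)$ and $\Gamma(\theta,0)$. For the equality case, let $C=\Gamma(\theta,0)$ and take
$$B=\mathrm{Diag}(G\mathbf 1)/\theta,\qquad a=2B\mathbf 1,\qquad c=\sqrt{C/(1-\theta)},\qquad f(t)=\min\{t,c\}.$$
All row sums of $B^{-1}G$ equal $\theta$, so the game has the prescribed $\theta$. By (5) and the definition of $J$,
$$J(x_0)\le(1+\theta c)\,\mathrm{tr}B,\qquad J(c\mathbf 1)=(2c-C)\,\mathrm{tr}B .$$
From $C^2\theta^2=4(C-1)$ we get $(2-C\theta)^2=4C(1-\theta)$, and so $(2-C\theta)c=2C$. This is the same as $2c-C=C(1+\theta c)$. Hence $PoI\ge C$. ∎

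### E. Proof of Proposition 1

1) Let $\bar\theta$ be the largest row sum of $B^{-1}\mathrm{sym}(G)$, attained in row $i$. Then $\theta\le\bar\theta$. Diagonal dominance gives $\rho\le2b_i(1-\bar\theta)$, so $\theta<1$. Also $\nu\ge4b_i(1+\bar\theta)$. Therefore
$$\frac{\nu}{2\rho}\ge\frac{1+\theta}{1-\theta},\qquad\nu\ge4\max_jb_j.\tag{14}$$
Let $v=(B-G)^{-1}a\ge0$. Corollary 1, applied with $f(t)=t$, gives
$$(1-\theta^2)Q\le P=v^\top(B-G)v\le2\|v\|^2\max_jb_j .$$
Since $N^2/(PQ)=L_0\,\nu^2\|v\|^2/(4\rho Q)$, the first inequality follows. The second follows from (14).

2) Take $a=G\mathbf 1$ and $f(t)=\min\{t,c\}$ with $0<c<\min_i\ell_i$. Then $D=0$ and $e=ca$. Equations (5) and (7) give $x_0=(1+2c)\ell$ and $x^\star=(1+c)\ell$. With $A=a^\top B^{-1}a$, we obtain $J(x_0)=(1+2c)A/4$ and $J(x^\star)=(1+c)^2A/4$, so
$$PoI-1=\frac{c^2}{1+2c}.$$
On the other hand, $Q_f=A$, $P_f=(1+2c)A$ and $N_f=c(1+c)A$. The middle term of (2) is therefore also $c^2/(1+2c)$.

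3) In the same example, $N=cA$. We have $P\le Q$ because $Q/P$ is the PoI for linear interaction, and $Q\le A/(1-\theta)$ by the definition of $\theta$. Hence
$$\frac{N^2}{PQ}\ge(1-\theta)^2c^2\ge(1-\theta)^2(PoI-1).$$
Scaling $b$ up, with $c$ chosen accordingly, sends $\theta$ to $0$ and proves the claim. ∎

## References

[1] C. Ballester, A. Calvó-Armengol, and Y. Zenou, "Who's who in networks. Wanted: The key player," *Econometrica*, vol. 74, no. 5, pp. 1403–1417, 2006.

[2] O. Candogan, K. Bimpikis, and A. Ozdaglar, "Optimal pricing in networks with externalities," *Operations Research*, vol. 60, no. 4, pp. 883–905, 2012.

[3] F. Bloch and N. Quérou, "Pricing in social networks," *Games and Economic Behavior*, vol. 80, 2013.

[4] J. Cai, C. Zhang, and H.-T. Wai, "Optimal pricing for linear-quadratic games with nonlinear interaction between agents," arXiv:2405.01047, 2024.

[5] D. Bracale and G. Michailidis, "Equilibrium and pricing in consumer networks with nonlinear utilities: An online shape-constrained learning approach," arXiv:2605.14193, 2026.

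[6] I. P. Fainmesser and A. Galeotti, "Pricing network effects," *Review of Economic Studies*, vol. 83, no. 1, 2016.

[7] J. Huang, A. Mani, and Z. Wang, "The value of price discrimination in large social networks," *Management Science*, vol. 68, no. 6, 2022.

[8] M. C. Cohen, G. Perakis, and R. S. Pindyck, "A simple rule for pricing with limited knowledge of demand," *Management Science*, vol. 67, no. 3, 2021.

[9] B. Chen, J. Jiang, and S. Jasin, "Decentralized multi-product pricing: Diagonal dominance, Nash equilibrium, and price of anarchy," arXiv:2601.18117, 2026.

[10] T. Roughgarden, "The price of anarchy is independent of the network topology," *Journal of Computer and System Sciences*, vol. 67, no. 2, pp. 341–364, 2003.
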